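# HVAdam in Valleys: Faster Non-Convex Rates from the Hidden Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

HVAdam adds a step along a *hidden vector* to an Adam-type update in order to move quickly through valleys of the loss. Its known non-convex rate, $O(\log T/\sqrt T)$ for the average squared gradient norm, is obtained by making that step negligible. We analyze HVAdam when the hidden step is large. Under the original assumptions, we obtain $O(T^{-1/2})$ with a hidden learning rate as large as $1/\log T$, provided restarts are rare. We also determine the worst-case cost of restarts up to a logarithm. If a part $H$ of the initial gap $\Delta$ lies along a straight valley, the rate improves to $O\big(\sqrt{(\Delta-H)/T}+T^{-2/3}\log^{1/3}T\big)$. On one such valley this gives $\tilde O(T^{-2/3})$, whereas the same optimizer without the hidden step has error $\Omega(T^{-1/2})$ for every non-increasing schedule bounded by $1/L$. A variant handles valleys of varying slope.

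## 1 Introduction

Adaptive optimizers such as Adam (Kingma and Ba 2015) now have a mature non-convex theory. The minimax order of the squared gradient norm after $T$ stochastic gradients of bounded variance is $T^{-1/2}$ (Arjevani et al. 2023). Suitably tuned Adam-type methods achieve the corresponding complexity (Guo et al. 2021; Wang et al. 2023). Recent work weakens the smoothness and noise conditions (Jin et al. 2026) and studies which momentum parameters are admissible (Zhang et al. 2026). These analyses do not include a hidden vector.

HVAdam (Zhang et al. 2025) was designed for valleys, where a small persistent slope is masked by large gradients from the walls. Its non-convex theorem gives $O(\log T/\sqrt T)$ when the Adam learning rate decays like $t^{-1/2}$ and the hidden learning rate like $t^{-1}$. We know of no later analysis. Three questions remain. **1. Size of the Hidden Step:** can it be as large as the Adam step, as in the published pseudocode, or larger? **2. Cost of Restarts:** how does reinitializing the hidden vector affect convergence? **3. Acceleration:** does the hidden vector ever improve the rate?

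Our contributions answer these questions.

- We prove a bound for all ratios of the two learning rates and all restart budgets (Theorem B.2). It contains the original setting and is sharp up to a logarithm (Theorem D.2).
- We prove a rate that is polynomially faster than $T^{-1/2}$ when nearly all of the gap lies along a valley (Theorem C.1). The walls may be non-convex, and the valley's direction and slope are unknown to the optimizer.
- We prove that this acceleration is lost when the hidden step is removed (Theorem D.1).

## 2 Background and Motivation

**Notations**

- $f:\mathbb R^d\to\mathbb R$ is the loss, $f^*=\inf f$, and $\nabla_t=\nabla f(\theta_t)$.
- $g_{t+1}$ is the stochastic gradient at $\theta_t$, and $\mathcal F_t$ is the history through step $t$.
- $m_t$ is the *bias-corrected* momentum, and $v_t$ is the hidden vector.
- $n=1/(1-\beta_1)$ and $n_t=(1-\beta_1^t)n$, so $1=n_1\le n_2\le\dots\le n$.
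- $A_t$ is the preconditioner, scaled so that $A_t\preceq I$. The scale is absorbed into its learning rate $\alpha_t$.
- $\lambda_t$ is the effective hidden learning rate, and $q_t=\lambda_t/\alpha_t$.
- $R\in\{1,\dots,T\}$ bounds the number of *epochs*, the intervals between restarts. We put $\Lambda=R\ln(eT/R)$.
- $\Delta=f(\theta_0)-f^*$ if $\alpha_t$ is constant, and $\Delta=\sup f-f^*$ otherwise.
- $\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2$ is the error, and $D=\sum_{t=2}^T\mathbb E\|(A_t-A_{t-1})m_t\|^2$.

### 2.1 The HVAdam Optimizer

**Algorithm 1: HVAdam($R$).** Set $m_0=v_0=0$, and start the first epoch at $t=1$. At each step:

1. Set $m_t=m_{t-1}+(g_t-m_{t-1})/n_t$, and compute $A_t$.
2. If an epoch starts, set $v_t=m_t$, $\delta=0$ and $b_t=0$.
3. Otherwise, suppose the epoch started $j$ steps ago.
   - Let $v_t$ be the shortest vector on the line through $v_{t-1}$ and $m_t$. If they coincide, set $v_t=m_t$.
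   - Update $\delta\leftarrow\beta_2\delta+(1-\beta_2)\cos(v_t,m_t)$.
   - If $\delta/(1-\beta_2^j)<0.1$ and fewer than $R$ epochs have started, set $b_t=0$ and end the epoch. Otherwise set $b_t=10^{6\delta-3}$.
4. With $\lambda_t=\alpha_{2,t}b_t$, set $\theta_t=\theta_{t-1}-\alpha_tA_tm_t-\lambda_tv_t$.

The choice $R=T$ is the published unconstrained algorithm, and $R=1$ turns restarts off. We fix two conventions that the published pseudocode leaves open: $b_t=0$ at the start of an epoch, and the cosine is zero when $v_t=0$.

### 2.2 Problems and Motivation

The original proof uses only the boundedness of $v_t$, so the hidden step can only enlarge its bound. To show a benefit, one must prove that $v_t$ is a descent direction. This is not immediate, because $v_t$ is a biased, nonlinear function of past noise.

The closest earlier idea is the shortest-vector update of Gilbert (1966) and Wolfe (1975). In nonsmooth optimization it yields a dichotomy: either a direction gives descent, or the next gradient shortens it (Zhang et al. 2020; Kong and Lewis 2022). The methods based on that dichotomy use exact subgradients and test function values before moving. We develop a cumulative version that permits momentum, noise and a move at every step.

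Other known routes below $T^{-1/2}$ require different resources. Examples are a Lipschitz Hessian with an averaged output (Fang, Lin, and Zhang 2019), or smooth sample losses evaluated at two points (Cutkosky and Orabona 2019). We use neither.

## 3 HVAdam with a Large Hidden Step

**Hidden Vector.** Appendix A shows that every gradient sequence bounded by $G$ satisfies
$$\sum_{t=1}^T\Big(\tfrac12\|v_t\|^2-\langle g_{t+1},v_t\rangle\Big)_+\le 2n^2G^2\Lambda .$$
The hidden vector's total failure to be a descent direction is therefore only logarithmic in each epoch.

**Restart Strategy.** Each restart renews this allowance. For $\alpha_t\asymp t^{-1/2}$, $\lambda_t\le\min\{\rho\alpha_t,1/(8L)\}$ and $D=O(\sqrt T)$, Theorem B.2 gives
$$\mathcal E_T=O\Big(T^{-1/2}+\min\{\rho,\rho^2\}\,\frac RT\ln\frac{eT}R\Big).\tag{1}$$

**Valleys.** A *valley* consists of a unit vector $e$ and a non-decreasing function $\mu:\mathbb R\to[0,\infty)$ with the following property. At every $\theta$ with $\mu(\langle e,\theta\rangle)>0$, the inequality
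$$\langle g,e\rangle\ge\mu(\langle e,\theta\rangle)\tag{2}$$
holds for $g=\nabla f(\theta)$ and for every stochastic gradient $g$ at $\theta$. Its *depth* is $H=\int_{-\infty}^{\langle e,\theta_0\rangle}\mu(z)\,dz$.

The valley is *straight* if $\mu$ takes values in $\{0,\bar\mu\}$ and (2) is an equality. Its gradients then have the form $v^*+\zeta$ with $v^*=\bar\mu e$ and $\zeta\perp v^*$. This is the model in Sec. B of Zhang et al. (2025), without their distributional assumption on $\zeta$. Every problem has the trivial straight valley $\mu\equiv0$, with $H=0$.

For general valleys we use the *segment variant*. It has no restarts, uses a constant $\lambda_t=\lambda$, and takes the shortest vector on the segment $[v_{t-1},m_t]$, starting from $v_1=m_1$.

**Preconditioning Matrix.** Our bounds depend on $A_t$ only through $D$ and a constant $\kappa$ with $A_t\succeq I/\kappa$. A similar variation term appears in Chen et al. (2019).

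The original proof takes $A_t$ diagonal and non-increasing, with $\|g_t\|_\infty\le N$. Each diagonal entry then has total variation at most one, so $D\le dN^2$.

The published non-monotone preconditioner is also covered. It is
$$A_t=\operatorname{diag}\frac{\sqrt{s_-}+\epsilon}{\sqrt{\hat s_t}+\epsilon},\qquad s_-=\frac{\epsilon}{1-\beta_2}.$$
Each entry of $\hat s_t-s_-$ is a bias-corrected moving average of numbers in $[0,(g_{t,i}-v_{t-1,i})^4/\epsilon]$. The newest weight is $(1-\beta_2)/(1-\beta_2^t)\le1-\beta_2+1/t$. With $P=16G^4/\epsilon^2$, we obtain
$$\kappa\le\sqrt{1+P},\qquad\|A_t-A_{t-1}\|\le\tfrac P2(1-\beta_2+1/t).$$
Thus $1-\beta_2\le T^{-1/3}$ gives $D=O(T^{1/3})$, which suffices for all the rates below.

## 4 Validation on Simple Functions

Appendix D tests the bounds on two explicit losses. The first removes the hidden step in a straight valley. The second shows that the restart term in (1) is necessary. In the table, $\beta_1$ is fixed, and the valley rows assume $\Delta-H=O(T^{-1/3})$.

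| Loss | Optimizer | Order of $\lambda_t$ | $\mathcal E_T$ |
|---|---|---|---|
| Smooth | Zhang et al. (2025) | $t^{-1}$ | $O(T^{-1/2}\log T)$ |
| Smooth | Unrestricted restarts | $t^{-3/4}$ | $O(T^{-1/2})$ |
| Smooth | $R\le\sqrt T/\ln T$ | $t^{-1/2}$ | $O(T^{-1/2})$ |
| Smooth | $R=O(1)$ | $1/\log T$ | $O(T^{-1/2})$ |
| Smooth, worst case | $R=T$, $\alpha_t=T^{-1/2}$ | $\rho T^{-1/2}$ | $\Theta(T^{-1/2}+\min\{1,\rho^2\})$ |
| Straight valley | $R=O(1)$ | $(T\log T)^{-1/3}$ | $O(T^{-2/3}\log^{1/3}T)$ |
| Any valley | Segment variant | $(T^2\log T)^{-1/5}$ | $O(T^{-3/5}\log^{1/5}T)$ |
| Straight valley, worst case | No hidden step | $0$ | $\Omega(T^{-1/2})$ |

## 5 Conclusion

With a restart budget, HVAdam keeps the rate $T^{-1/2}$ under very large hidden steps, and it can converge polynomially faster in valleys. Without a budget, hidden and Adam learning rates of the same order can leave a constant error.

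The accelerated rates require the valley hypothesis and learning rates tuned to $T$ and $\Delta-H$. We do not know whether the exponents $2/3$ and $3/5$ are optimal. The separation concerns the optimizer without its hidden step, and does not extend to arbitrary algorithms. Constants are not optimized.

# Appendix

Unmarked sums run over $1\le t\le T$. We write $\Gamma=n^2G^2\Lambda$.

## A Convergence Analysis of the Hidden Vector

**Theorem A.1.** *Suppose $\|g_t\|\le G$, and put $r_t=\langle g_{t+1}-v_t,v_t\rangle$. Every run of HVAdam($R$) satisfies*
$$\sum\big(|r_t|-\tfrac12\|v_t\|^2\big)_+\le2\Gamma.\tag{3}$$
*If $\tau\le T$ and $g_1,\dots,g_\tau$ lie in $\mathcal H=\{v^*+\zeta:\zeta\perp v^*\}$, then $v_1,\dots,v_\tau\in\mathcal H$ and*
$$\sum_{t<\tau}\big(|r_t|-\tfrac12\|v_t-v^*\|^2\big)_+\le2\Gamma.\tag{4}$$

***Proof:*** The shortest vector on a line is orthogonal to that line. Hence $\langle m_t,v_t\rangle=\|v_t\|^2$, which also holds when $v_t=m_t$. In particular, $\|v_t\|\le\|m_t\|\le G$, and the cosine in Algorithm 1 lies in $[0,1]$.

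Suppose $t$ and $t+1$ belong to the same epoch. Orthogonality gives $\|v_t-v_{t+1}\|^2=\|v_t\|^2-\|v_{t+1}\|^2$ and
$$\frac{r_t}{n_{t+1}}=\langle m_{t+1}-m_t,v_t\rangle=\langle m_{t+1}-v_t,v_t\rangle=\langle m_{t+1}-v_t,v_t-v_{t+1}\rangle .$$
Therefore
$$r_t^2\le4n^2G^2\big(\|v_t\|^2-\|v_{t+1}\|^2\big).\tag{5}$$

Within one epoch, let $t_1<\dots<t_\ell\le T$ be the indices with a positive summand in (3). Put $x_j=\|v_{t_j}\|^2$ and $x_{\ell+1}=0$. Then $r_{t_j}^2\le4n^2G^2(x_j-x_{j+1})$. For $j<\ell$ this follows from (5) and the monotonicity of $\|v_t\|$. For $j=\ell$ it follows from Cauchy–Schwarz. By Young's inequality,
$$\sum_{j=1}^\ell|r_{t_j}|\le\sum_{j=1}^\ell\Big[\frac j2(x_j-x_{j+1})+\frac{2n^2G^2}j\Big]\le\frac12\sum_{j=1}^\ell x_j+2n^2G^2(1+\ln\ell).$$
If $R'\le R$ epochs contribute, concavity bounds the sum of their factors $1+\ln\ell$ by $R'\ln(eT/R')\le\Lambda$. This proves (3).

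Finally, $m_t$ and $v_t$ are affine combinations of $g_1,\dots,g_t$, so they lie in $\mathcal H$ for $t\le\tau$. There $\|v_t\|^2=\|v^*\|^2+\|v_t-v^*\|^2$. For $t<\tau$ we also have $r_t=\langle g_{t+1}-v_t,v_t-v^*\rangle$. The same argument with $x_j=\|v_{t_j}-v^*\|^2$ proves (4). ∎

**Corollary A.1.1.** *Let $R=1$. Suppose all gradients lie in $\mathcal H$ and $\operatorname{Var}(\langle g_{t+1},u\rangle\mid\mathcal F_t)\ge\nu^2\|u\|^2$ for all $u\perp v^*$. Then*
$$\mathbb E\|v_T-v^*\|^2\le G^2\Big(1-\frac{\nu^2}{4n^2G^2}\Big)^{T-1}.$$

***Proof:*** Insert $\mathbb E[r_t^2\mid\mathcal F_t]\ge\nu^2\|v_t-v^*\|^2$ into (5) and iterate. ∎

This is a contraction of randomized Kaczmarz type (Strohmer and Vershynin 2009). Zhang et al. (2025) state $\mathbb E\|v_T-v^*\|=O(1/T)$ under a different noise assumption.

## B Convergence Analysis for Non-Convex Stochastic Optimization

In this section and the next, we assume:

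- $\nabla f$ is $L$-Lipschitz, and $\Delta<\infty$.
- $\mathbb E[g_{t+1}\mid\mathcal F_t]=\nabla_t$ and $\|g_t\|\le G$.
- $A_t$ is symmetric and $\mathcal F_t$-measurable, with $I/\kappa\preceq A_t\preceq I$.
- $\alpha_t\in(0,1/L]$ is deterministic and non-increasing.
- $\lambda_t\ge0$ is $\mathcal F_t$-measurable, and $q_t\le\rho_t\le\rho$ for deterministic $\rho_t,\rho$.

We handle momentum by summation by parts, in the spirit of Alacaoglu et al. (2020).

**Lemma B.1.** *For any vectors with $\|u_t\|\le G$,*
$$\Big|\sum\langle A_tu_t,g_{t+1}-m_t\rangle\Big|\le2nG^2+n\sum_{t=2}^T\Big(\|u_t\|\,\|(A_t-A_{t-1})m_t\|+G\|u_t-u_{t-1}\|\Big).$$
*The same holds with every $A_t$ replaced by $I$.*

***Proof:*** Since $g_{t+1}-m_t=n_{t+1}(m_{t+1}-m_t)$, the sum equals
$$n_{T+1}\langle A_Tu_T,m_{T+1}\rangle-n_2\langle A_1u_1,m_1\rangle-\sum_{t=2}^T\langle n_{t+1}A_tu_t-n_tA_{t-1}u_{t-1},m_t\rangle .$$
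Split the last difference as
$$(n_{t+1}-n_t)A_tu_t+n_t(A_t-A_{t-1})u_t+n_tA_{t-1}(u_t-u_{t-1}).$$
The first part and the boundary terms contribute at most $2n_{T+1}G^2$. Cauchy–Schwarz bounds the rest. ∎

**Theorem B.2.** *Let $Q=2nG^2+\kappa n^2D+3n^2LG^2\sum\alpha_t$. HVAdam($R$) satisfies*
$$T\mathcal E_T\le2\kappa\Big(\frac\Delta{\alpha_T}+Q\Big)+6\kappa^2G^2\sum\rho_t^2.\tag{6}$$
*If also $\lambda_t\le1/(8L)$, then*
$$T\mathcal E_T\le4\kappa\Big(\frac\Delta{\alpha_T}+Q\Big)+96\min\{\kappa\rho,\kappa^2\rho^2\}\,\Gamma.\tag{7}$$

With $\alpha_t\asymp t^{-1/2}$, these give the three $O(T^{-1/2})$ rows of the table. Bound (6) is a standard perturbation estimate that already covers the original schedule. Bound (7) uses the geometry of the hidden vector.

***Proof:*** Put $S=T\mathcal E_T$, $V=\mathbb E\sum\|v_t\|^2$ and $W=\mathbb E\sum q_t\|v_t\|^2$.

Firstly, we derive a descent inequality. Let $d_t=\|\theta_t-\theta_{t-1}\|\le\alpha_tG+\lambda_t\|v_t\|$. Expanding $f$ at the new point $\theta_t$ gives
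$$\langle\nabla_t,A_tm_t\rangle+q_t\langle\nabla_t,v_t\rangle\le\frac{f(\theta_{t-1})-f(\theta_t)}{\alpha_t}+\frac{Ld_t^2}{2\alpha_t}.$$
Apply Lemma B.1 with $u_t=\nabla_t$, so that $\|u_t-u_{t-1}\|\le Ld_t$. The resulting errors satisfy
$$\frac{Ld_t^2}{2\alpha_t}+nGLd_t\le3n^2LG^2\alpha_t+2L\lambda_tq_t\|v_t\|^2,$$
$$n\|\nabla_t\|\,\|(A_t-A_{t-1})m_t\|\le\frac{\|\nabla_t\|^2}{4\kappa}+\kappa n^2\|(A_t-A_{t-1})m_t\|^2 .$$
Since $A_t$, $q_t$ and $v_t$ are $\mathcal F_t$-measurable, summing and taking expectations yields
$$\frac{3S}{4\kappa}+\mathbb E\sum q_t\langle g_{t+1},v_t\rangle\le\mathbb E\sum\frac{f(\theta_{t-1})-f(\theta_t)}{\alpha_t}+Q+2L\,\mathbb E\sum\lambda_tq_t\|v_t\|^2.\tag{8}$$
By Abel summation, the first term on the right is at most $\Delta/\alpha_T$.

Secondly, we treat small hidden steps. Using $L\lambda_t\le q_t$ and $q_t|\langle\nabla_t,v_t\rangle|\le\|\nabla_t\|^2/(4\kappa)+\kappa q_t^2\|v_t\|^2$ in (8), we get
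$$\frac S{2\kappa}\le\frac\Delta{\alpha_T}+Q+3\kappa\,\mathbb E\sum q_t^2\|v_t\|^2.\tag{9}$$
This proves (6). Moreover, (3) gives
$$V/2\le\mathbb E\sum\langle\nabla_t,v_t\rangle+2\Gamma\le S+V/4+2\Gamma,$$
so $V\le4S+8\Gamma$. If $\kappa\rho\le1/7$, the last term of (9) is at most $S/(4\kappa)+24\kappa\rho^2\Gamma$, and (7) follows.

Thirdly, we treat large hidden steps. By (3), $\mathbb E\sum q_t\langle g_{t+1},v_t\rangle\ge W/2-2\rho\Gamma$. The last term of (8) is at most $W/4$. Hence, for every $\rho$,
$$\frac{3S}{4\kappa}+\frac W4\le\frac\Delta{\alpha_T}+Q+2\rho\Gamma.\tag{10}$$
If $\kappa\rho>1/7$, then $\kappa\rho\le7\min\{\kappa\rho,\kappa^2\rho^2\}$, and (10) implies (7). ∎

## C Convergence Analysis in Valleys

**Theorem C.1.** *Let $\alpha_t=\alpha\le\lambda\le1/(8L)$, and suppose there is a valley of depth $H$. Then $H\le\Delta$, and the following hold with $C$ depending only on $\beta_1$ and $\kappa$.*

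*(a) If the valley is straight, HVAdam($R$) with $\alpha_{2,t}=10^{-3}\lambda$ satisfies*
$$\mathcal E_T\le C\Big[\frac{\Delta-H}{\alpha T}+\frac\Delta{\lambda T}+\frac{\lambda(L\Delta+G^2\Lambda)}{\alpha T}+\alpha LG^2+\frac DT\Big].$$

*(b) For any valley, the segment variant satisfies the same bound with $R=1$ and the additional term $CG\sqrt{\lambda\Delta\Lambda}/(\alpha T)$.*

The depth of the valley is thus descended at the large learning rate $\lambda$, while the usual noise term keeps the small learning rate $\alpha$.

***Proof:*** Put $\rho=\lambda/\alpha\ge1$. In both cases $\lambda_t\le\lambda$. Inequality (8) also holds in both cases, since its proof did not use the rule defining $v_t$. Define
$$z_t=\langle e,\theta_t\rangle,\qquad\mu_t=\min_{0\le j<t}\mu(z_j),\qquad\psi(z)=\int_{-\infty}^z\mu(y)\,dy .$$
The sequence $\mu_t$ is predictable, non-increasing and at most $G$.

Firstly, we account for the descent along the valley. Integrating (2) in direction $-e$ gives $f(\theta)-f^*\ge\psi(\langle e,\theta\rangle)$. In particular, $H\le\Delta$.

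Let $\chi_t$ be the affine minorant of the convex function $\psi$ that has slope $\mu_t$ and touches $\psi$ at $\min_{j<t}z_j$. Then $\chi_1(z_0)=H$. Either $\chi_{t+1}=\chi_t$ or $\chi_{t+1}(z_t)=\psi(z_t)$, so $\chi_{t+1}(z_t)\ge\chi_t(z_t)$. It follows that $\psi(z_T)\ge H-\sum\mu_t(z_{t-1}-z_t)$, and therefore
$$\frac{f(\theta_0)-f(\theta_T)}\alpha\le\frac{\Delta-H}\alpha+\sum\langle\mu_te,A_tm_t\rangle+\sum q_t\langle\mu_te,v_t\rangle .$$
Put $M=\mathbb E\sum\mu_t^2$. The vectors $u_t=\mu_te$ have total variation at most $G$. Lemma B.1 and Young's inequality give
$$\mathbb E\sum\langle\mu_te,A_tm_t\rangle\le\frac S{4\kappa}+(\kappa+1)M+\frac{n^2D}4+3nG^2\le\frac S{4\kappa}+2\kappa M+2Q .$$
Substituting into (8), we obtain
$$\frac S{2\kappa}\le\frac{\Delta-H}\alpha+3Q+2\kappa M+2L\lambda W+\underbrace{\mathbb E\sum q_t\langle\mu_te-g_{t+1},v_t\rangle}_{Z}.\tag{11}$$

Secondly, we bound $Z$ in case (a). Let $\tau$ be the number of indices $t\le T$ with $\mu_t>0$. Theorem A.1 applies with $v^*=\bar\mu e$. It gives $\langle\mu_te,v_t\rangle=\mu_t^2$ and $\mu_t\le\|v_t\|$ for all $t\le T$. Hence
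$$\langle\mu_te-g_{t+1},v_t\rangle=\mu_t^2-\|v_t\|^2-r_t .$$
For $t<\tau$ this equals $-\|v_t-v^*\|^2-r_t$, and we apply (4). For $t\ge\tau$ we apply (3), paying at most an additional $G^2$ at $t=\tau$. Thus $Z\le5\rho\Gamma$.

Except on at most $2R$ steps, $b_t\ge10^{-3}$ and so $q_t\ge10^{-6}\rho$. Together with (10), this gives
$$W\le4\Big(\frac\Delta\alpha+Q+3\rho\Gamma\Big),\qquad M\le10^6\,\frac W\rho+2\Gamma.\tag{12}$$

Thirdly, we bound $Z$ in case (b). Here $v_t$ is a convex combination of $g_1,\dots,g_t$, so (2) gives $\mu_t\le\|v_t\|$. The optimality condition on the segment gives
$$\langle m_t,v_t\rangle\ge\|v_t\|^2,\qquad\|v_t-v_{t+1}\|^2\le\|v_t\|^2-\|v_{t+1}\|^2 .$$
Cauchy–Schwarz with weights $t$ and $1/t$ then yields $\sum_{t<T}\|v_t-v_{t+1}\|\le(\Lambda\sum\|v_t\|^2)^{1/2}$. Lemma B.1, with identity matrices and $u_t=v_t$, and Jensen's inequality give
$$\mathbb E\sum q_t\langle g_{t+1},v_t\rangle\ge W-2\rho\Gamma-\sqrt{\rho\Gamma W}\ge W/2-3\rho\Gamma .$$
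Inserting the last bound in (8) and using $M\le W/\rho$ proves (12) again. Since $\langle\mu_te,v_t\rangle\le\|v_t\|^2$, we also have
$$Z\le2\rho\Gamma+\sqrt{\rho\Gamma W}=O\big(\rho\Gamma+Q+\sqrt{\lambda\Delta\Gamma}/\alpha\big).$$

Finally, (12) gives $2L\lambda W\le8\rho L\Delta+Q+3\rho\Gamma$ and $M=O(\Delta/\lambda+Q+\Gamma)$. Insert these estimates in (11), divide by $T$, and use $\rho,\Lambda\ge1$. ∎

**Corollary C.1.1.** *Fix $L,G,\beta_1,\kappa,R$ and an upper bound on $\Delta$. Suppose $D=O(T^{1/3})$ and $T$ is large. Set $\alpha=\sqrt{(\Delta-H)/T}+1/(\lambda T)$.*

- *In case (a), $\lambda=(T\ln T)^{-1/3}$ gives $\mathcal E_T=O\big(\sqrt{(\Delta-H)/T}+T^{-2/3}\ln^{1/3}T\big)$.*
- *In case (b), $\lambda=(T^2\ln T)^{-1/5}$ gives $\mathcal E_T=O\big(\sqrt{(\Delta-H)/T}+T^{-3/5}\ln^{1/5}T\big)$.*

***Proof:*** For large $T$ we have $\alpha\le\lambda\le1/(8L)$. Substitute into Theorem C.1 and use $1/(\alpha T)\le\lambda$. ∎

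## D Lower Bounds on Simple Functions

In this section, positive constants $c$ depend only on $\beta_1$. We take $A_t=I$ and transfer the results to the published preconditioner at the end. Let $\phi_a$ be the convex function with minimum zero and derivative $\phi_a'(z)=\min\{a,\max\{0,z\}\}$.

### Function 1: A Noisy Valley

We pair a gentle slope with a noisy coordinate, an idea used by Drori and Shamir (2020). Put $a=T^{-1/4}$ and $\sigma=1/(16n)$, and let
$$f(z,x)=\phi_a(z)+\sigma(1-\cos x),\qquad\theta_0=(a+1/a,\,0).$$
The noise is $(0,\sigma\xi_t)$, where the $\xi_t$ are independent uniform signs. This problem has $L=1$, $G=2$, and a straight valley with $H=1$ and $\Delta-H=\frac12T^{-1/2}$. By Corollary C.1.1, HVAdam(1) attains $O(T^{-2/3}\ln^{1/3}T)$.

**Theorem D.1.** *Let $T\ge4$ and $\lambda_t=0$. On this problem, every deterministic non-increasing schedule $\alpha_t\in(0,1]$ has $\mathcal E_T\ge cT^{-1/2}$.*

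***Proof:*** If $\sum_{t\le T/2}\alpha_t\le\sqrt T$, then $z_t\ge a$ for $t\le T/2$. Each of these steps has $\|\nabla_t\|^2\ge T^{-1/2}$, and the claim follows. We therefore assume that the sum exceeds $\sqrt T$.

Firstly, we remove the momentum. Put $h_t=\sigma\alpha_t$, and write the second coordinate of $m_t$ as $\sigma w_t$, so that $|w_t|\le2$. Define
$$k_T=0,\qquad k_{t-1}=(1-1/n_t)(h_t+k_t),\qquad\eta_t=(h_t+k_t)/n_t .$$
Backward induction gives $h_t+k_t\le nh_t$. Hence $\eta_t\ge h_t/n$, and $\eta_t,k_{t-1},k_t\le nh_t\le1/16$. The variable $y_t=x_t-k_tw_t$ obeys
$$y_t=y_{t-1}-\eta_t(\sin x_{t-1}+\xi_t).$$

Secondly, we bound its fluctuation. For a uniform sign $\xi$,
$$\mathbb E\sin^2(u-\eta\xi)=\cos(2\eta)\sin^2u+\sin^2\eta.\tag{13}$$
Take $u=y_{t-1}-\eta_t\sin x_{t-1}$ and $s=|\sin y_{t-1}|$. Since $|\sin x_{t-1}|\le s+2k_{t-1}$,
$$\sin^2u\ge s^2-2s\eta_t(s+2k_{t-1})\ge(1-2\eta_t-16k_{t-1}^2)s^2-\tfrac14\eta_t^2\ge(1-3nh_t)s^2-\tfrac14\eta_t^2 .$$
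Also $\cos2\eta_t\ge1-nh_t$ and $\sin^2\eta_t\ge\frac34\eta_t^2$. Thus $X_t=\mathbb E\sin^2y_t$ satisfies
$$X_t\ge(1-\alpha_t/4)X_{t-1}+c\alpha_t^2 .$$
Unrolling this recursion and using the monotonicity of the schedule,
$$\sum X_t\ge c\sum_{i\le T/2}\alpha_i^2\sum_{j=0}^{T-i}(1-\alpha_i/4)^j\ge\frac c4\sum_{i\le T/2}\min\{\alpha_i,T\alpha_i^2\}\ge\frac c4(\sqrt T-1).$$

Thirdly, we return to $x_t$. Identity (13) gives $\mathbb E\sin^2x_t\ge\sin^2(h_t/n_t)\ge3h_t^2/(4n^2)$. Hence
$$X_t\le2\,\mathbb E\sin^2x_t+8k_t^2\le13n^4\,\mathbb E\sin^2x_t .$$
The claim follows from $\|\nabla_t\|^2\ge\sigma^2\sin^2x_t$. ∎

The schedules in the original theorem are also too slow on this problem. They have $\lambda_t\le\alpha_t\le t^{-1/2}$, so $z_t\ge z_0-4a\sqrt t\ge a$ for $t\le T/16$. This again gives $\mathcal E_T=\Omega(T^{-1/2})$.

### Function 2: A Ramp

As in Reddi, Kale, and Kumar (2018), we use unbiased noise that a nonlinear update converts into an uphill drift. Here the drift comes from the hidden vector. The oracle uses the past when $\beta_1>0$, as Appendix B permits. It is memoryless when $\beta_1=0$.

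**Theorem D.2.** *There is $R_0=R_0(\beta_1)$ such that the following holds. Let $R_0\le R\le T$, $\alpha_t=\alpha\le T^{-1/2}$ and $\alpha_{2,t}=10^{-3}\rho\alpha$ with $\rho>0$. Then there is a convex problem with $L,G,\Delta\le1$ on which HVAdam($R$) has*
$$\mathcal E_T\ge c\max\Big\{T^{-1/2},\ \min\Big\{1,\ \min\{\rho,\rho^2\}\frac RT\Big\}\Big\}.$$

For $\alpha=T^{-1/2}$, this matches Theorem B.2, combined with the trivial bound $\mathcal E_T\le G^2$, up to the factor $\ln(eT/R)$. That factor equals one for the published restart rule.

***Proof:*** Take $f=\phi_a$ and $\theta_0=a+1/(2a)$, with $a\le1/8$ chosen below. Let $u_t\in[-\frac12,\frac12]$ be the gradient value that would bring $m_{t+1}$ closest to $-\frac14$. Toss a fair coin and return
$$g_{t+1}=\begin{cases}u_t&\text{on heads},\\ 2f'(\theta_t)-u_t+U_t&\text{on tails},\end{cases}$$
where $U_t$ is independent and uniform on $[-\frac14,\frac14]$. This oracle is unbiased and bounded by one. We analyze the process with $f'$ replaced by $a$. It agrees with the true process until $\theta_t<a$.

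Firstly, every nonzero hidden step goes uphill. In one dimension, $v_t\in\{0,m_t\}$. After the first step of an epoch, $v_t\ne0$ requires $m_t=v_{t-1}=m_{t-1}$. Almost surely this happens only on heads, with $m_t=-\frac14$. Call such a step a *success*. It has $b_t\ge10^{-3}$, so its hidden step raises $\theta$ by at least $10^{-6}\rho\alpha/4$.

Secondly, successes are frequent. Completed epochs have length at least two, so the budget is inactive through time $R$. An epoch consists of its first step, then $k\ge0$ successes, then steps with $v_t=0$. After $j$ such zero steps, the bias-corrected average of the cosines is at most $k/(k+j)$, because later terms have at least as much weight. The epoch therefore has at most $10k+2$ steps.

Put $\ell=\lceil2n\rceil+2$ and $p=2^{-\ell}$. Divide time into blocks of length $\ell$, and let $K_t$ count the all-heads blocks completed by time $t$.

On heads, either the momentum reaches $-\frac14$, or its distance to the endpoint $\pm\frac12$ beyond that target contracts by a factor of at most $1-1/n$. Since $\frac32\exp(-2)<\frac14$, any $\lceil2n\rceil$ consecutive heads reach the target. An all-heads block ending at $t\le R$ thus has $m_{t-2}=m_{t-1}=m_t=-\frac14$.

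If an epoch starts at $t-2$ or $t-1$, its next step is a success. Otherwise, $t-1$ is at least the third step of its epoch, which forces an earlier success. In either case, $t-1$ lies in an epoch with a success by time $t$. Such epochs have at most 12 steps per success, so there are at least $K_t/12$ successes by any time $t\le R$.

Thirdly, we bound the position. Lemma B.1 gives $|\sum_{i\le t}(g_{i+1}-m_i)|\le2n$. By Kolmogorov's maximal inequality for martingales, with probability at least $7/9$,
$$\sum_{i\le t}(g_{i+1}-a)\le3\sqrt T\quad(t\le T),\qquad K_t\ge pt/\ell-4\sqrt R\quad(t\le R).$$
On this event, with $c_0=10^{-8}$,
$$\theta_t\ge\theta_0-\alpha(at+2n+3\sqrt T)+c_0\rho\alpha K_{\min\{t,R\}}.\tag{14}$$
Set $R_0=(8\ell/p)^2$, so that $K_R\ge pR/(2\ell)$. Put $c_1=c_0p/(2\ell)$ and $\bar\rho=\min\{\rho,1\}$.

Choose $a=c_1\bar\rho$ and $T_1=\min\{T,R\rho/\bar\rho\}$. For $t\le R$ we have $c_0\rho K_t\ge at-\sqrt T$. For $R<t\le T_1$ we have $c_0\rho K_R\ge at$. Hence (14) gives
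$$\theta_t\ge\theta_0-2n-4\ge a+1\qquad(t\le T_1).$$
Therefore $\mathcal E_T\ge\frac79a^2\lfloor T_1\rfloor/T$, which yields the second term of the maximum.

For the first term, choose $a=c_1T^{-1/4}$ and drop the last term of (14). Then $\theta_t\ge\theta_0-c_1T^{1/4}-2n-3\ge a+1$ for all $t\le T$, so $\mathcal E_T\ge\frac79a^2$. ∎

**The published preconditioner.** Embed either problem isometrically by replacing each coordinate with $J$ copies scaled by $J^{-1/2}$. The updates of $m_t$, $v_t$ and $b_t$ commute with this embedding. The entries of $\hat s_t-s_-$ are $O(J^{-2}/\epsilon)$, so $A_t\to I$ uniformly as $J\to\infty$.

In Theorem D.1, the first $T$ iterates depend on the matrices $A_t$ in a Lipschitz way, uniformly in the noise and the schedule. In the linear process of Theorem D.2, the sequences $m_t$, $v_t$ and $b_t$ do not depend on $A_t$, and the margin $\theta_t\ge a+1$ absorbs the perturbation. Both lower bounds therefore hold for the published preconditioner in sufficiently high dimension, with $c$ halved.
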